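\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Existence of optimal controls for image sequence interpolation\\ using corrected test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal control model of Chen and Lorenz for interpolating between two images is revisited. Its state solves a transport equation on a bounded planar domain, and its control is a divergence-free field penalized in $L^2(0,T;H^3_0)$. A short, self-contained proof of the existence of an optimal control is given. The main step is an explicit correction of the test function, after which weak convergence of controls and states suffices to pass to the limit. The proof includes the unique solvability of the state equation and uses no flow map, no commutator lemma and no strong compactness of the states. It applies to square-integrable images on any bounded open subset of the plane, which covers the original case of $BV$ images on a convex domain.
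\end{abstract}

\section{Introduction}
\label{sec:intro}

Interpolating an image sequence means filling in the frames between two known ones by following the motion in the scene. The task arises, for instance, in the decoding of compressed video. Since the work of Horn and Schunck \cite{HS}, this motion is commonly described by an optical flow field. Borz\`i, Ito and Kunisch \cite{BIK} treated the field as the control in a transport equation, and Chen and Lorenz \cite{CL} adapted their model to interpolation. The main theorem of the latter paper \cite[Theorem~6]{CL} states that an optimal divergence-free field in $L^2(0,T;H^3_0)$ exists for $BV$ images on a bounded convex planar domain. Its proof combines characteristics, mollified images, compactness in $BV$ and a double limit, and quotes the uniqueness of weak solutions.

The difficulty is that the equation contains the product of control and state, while the bounds on a minimizing sequence give directly only weak convergence of both. Two other ways around this are well known. The first comes from diffeomorphic image matching \cite{DGM,Younes}. There one constructs the flows, shows that weak convergence of the fields makes the flows converge, and passes to discontinuous images by a change of variables and approximation. Flows also underlie the recent existence proof in \cite{HLZZ} for a related mixing problem. The second way is to prove strong compactness of the states by a lemma of Aubin--Lions type, as in \cite{BDS}. The limit can then be identified by the uniqueness theory of DiPerna and Lions \cite{DL}. Building on that theory, Jarde and Ulbrich \cite{JU} and Haubner and Clason \cite{HC} treat much rougher fields than we do.

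In this paper we remove the product instead of making one of its factors converge strongly. If $b_n\rightharpoonup b$, we test the $n$-th equation with
\[
\varphi_n=\varphi-\Big(\int_0^t(b_n-b)\,ds\Big)\cdot\nabla\varphi
\]
in place of $\varphi$. The time derivative of the correction cancels the term $(b_n-b)\cdot\nabla\varphi$, and the remaining errors tend to zero in $L^2$. Hence an $L^2$ bound is all we need to know about the states. This in turn allows us to solve the state equation by the Riesz representation theorem alone.

The devices we use are classical. Adapting the test function is the idea of the oscillating and perturbed test function methods \cite{Evans,Kurtz,Tartar}; see \cite{Briane} for the homogenization of transport equations. Integrating the oscillation in time is the first step of the averaging method \cite{BM}. Existence by duality goes back to Friedrichs \cite{Friedrichs} and Lions \cite{Lions}. Our uniqueness proof is an $H^{-1}$ energy estimate in the manner of Yudovich \cite{Yudovich}, based on an identity familiar from mixing \cite{LTD}. The contribution of this paper is to combine them into a simpler proof of the theorem of Chen and Lorenz.

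\section{Modeling}
\label{sec:model}

Let $\Omega\subset\R^2$ be bounded and open, let $T,\lambda>0$, and put $Q=(0,T)\times\Omega$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\Omega)$, and add the subscript $Q$ for those of $L^2(Q)$. The bracket also denotes the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. The controls belong to
\[
Y=L^2(0,T;V),\qquad V=\{f\in H^3_0(\Omega)^2:\dv f=0\},\qquad \|f\|_V=\|\nabla\Delta f\|.
\]
Given images $u_0,u_T\in L^2(\Omega)$ and a control $b\in Y$, the state $u=G(u_0,b)$ is the weak solution of
\begin{equation}
\label{eq:transport}
L_bu:=\partial_tu+b\cdot\nabla u=0\quad\text{in }Q,\qquad u(0)=u_0,
\end{equation}
and $S(u_0,b)=u(T)$ is the transported image. Theorem~\ref{thm:state} will show that $G$ and $S$ are well defined. The control problem is
\begin{equation}
\label{eq:problem}
\inf_{b\in Y}J(b),\qquad J(b)=\frac12\|S(u_0,b)-u_T\|^2+\frac\lambda2\int_0^T\|\nabla\Delta b(t)\|^2\,dt.
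\end{equation}

In \cite{CL} the domain is also convex and the images lie in $BV(\Omega)$. Then $BV(\Omega)$ embeds continuously into $L^2(\Omega)$ \cite[Corollary~3.49]{AFP}. So the images considered there are admissible here, and the states considered there, which lie in $L^\infty(0,T;BV(\Omega))$, belong to $L^2(Q)$.

\section{Analysis of Well-posedness}
\label{sec:analysis}

We first fix the weak formulation and solve the state equation. Then we pass to weak limits and obtain a minimizer.

\subsection{Function Spaces and Weak Formulation}

For $f\in H^3_0(\Omega)^2$, integration by parts gives $\|\nabla\Delta f\|^2=\sum_{i,j,k}\|\partial_i\partial_j\partial_kf\|^2$. By Poincar\'e's inequality, $\|\cdot\|_V$ is therefore equivalent to the $H^3$ norm, and $V$ and $Y$ are Hilbert spaces. We use the embeddings of Sobolev and Rellich, which for these spaces require no regularity of $\partial\Omega$ \cite[Theorems~4.12 and~6.3]{AF}:
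\begin{equation}
\label{eq:embed}
H^3_0(\Omega)\subset W^{1,\infty}(\Omega)\ \text{ continuously},\qquad
H^3_0(\Omega)\subset H^1_0(\Omega)\ \text{ compactly}.
\end{equation}
The weak formulation is that of \cite{CL}.

\begin{definition}[Weak solution]
\label{def:weak}
Let $b\in Y$ and $u_0\in L^2(\Omega)$. A function $u\in L^2(Q)$ is a weak solution of \eqref{eq:transport} if $\ip{u}{L_b\varphi}_Q=-\ip{u_0}{\varphi(0)}$ for all $\varphi\in C_c^\infty([0,T)\times\Omega)$.
\end{definition}

The following routine lemma gives a meaning to $u(T)$. We write $\mathcal D=C_c^\infty([0,T]\times\Omega)$; these functions need not vanish at $t=0$ or $t=T$.

\begin{lemma}
\label{lem:weak}
Let $b\in Y$, $u_0\in L^2(\Omega)$ and $u\in L^2(Q)$.

\textup{(a)} The function $u$ is a weak solution if and only if, for almost every $t$,
\begin{equation}
\label{eq:integral}
u(t)=u_0-\int_0^t\dv(bu)\,ds\qquad\text{in }H^{-1}(\Omega).
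\end{equation}
In that case we define $u(t)$ by \eqref{eq:integral} for every $t\in[0,T]$, and
\begin{equation}
\label{eq:green}
\ip{u(T)}{\varphi(T)}-\ip{u_0}{\varphi(0)}=\ip{u}{L_b\varphi}_Q
\qquad\text{for all }\varphi\in H^1(0,T;H^1_0(\Omega)).
\end{equation}

\textup{(b)} If $w\in L^2(\Omega)$ and
\begin{equation}
\label{eq:pair}
\ip{w}{\varphi(T)}-\ip{u_0}{\varphi(0)}=\ip{u}{L_b\varphi}_Q
\qquad\text{for all }\varphi\in\mathcal D,
\end{equation}
then $u$ is a weak solution and $u(T)=w$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:embed} we have $bu\in L^1(0,T;L^2(\Omega)^2)$, so $\dv(bu)\in L^1(0,T;H^{-1}(\Omega))$. If $u$ is a weak solution, test functions $\theta(t)\psi(x)$ show that $\ip{u(\cdot)}{\psi}$ has weak derivative $\ip{u}{b\cdot\nabla\psi}$ and initial value $\ip{u_0}{\psi}$. Letting $\psi\in C_c^\infty(\Omega)$ run through a countable dense subset of $H^1_0(\Omega)$ gives \eqref{eq:integral}. Conversely, \eqref{eq:integral} and the product rule for $\ip{u(t)}{\varphi(t)}$ give \eqref{eq:green}, which contains Definition~\ref{def:weak}.

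(b) Taking $\varphi$ that vanishes near $t=T$ shows that $u$ is a weak solution. Subtracting \eqref{eq:green} from \eqref{eq:pair} then gives $w=u(T)$.
\end{proof}

\subsection{Solution Theory of the State Equation}

Existence comes from an energy estimate for test functions, and uniqueness from one for $(-\Delta)^{-1}u$.

\begin{theorem}[Unique solvability]
\label{thm:state}
For $b\in Y$ and $u_0\in L^2(\Omega)$, problem \eqref{eq:transport} has exactly one weak solution $u\in L^2(Q)$. Moreover, $u(T)\in L^2(\Omega)$ and
\begin{equation}
\label{eq:bound}
\|u\|_Q^2+\|u(T)\|^2\le e^T\|u_0\|^2.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Existence.} Let $\varphi\in\mathcal D$. Since $\dv b=0$, we have $\ip{\varphi}{b\cdot\nabla\varphi}=0$, and hence
\[
\frac{d}{dt}\big(e^t\|\varphi\|^2\big)=e^t\big(\|\varphi\|^2+2\ip{\varphi}{L_b\varphi}\big)\ge-e^T\|L_b\varphi\|^2.
\]
Integration gives $\|\varphi(0)\|^2\le e^T\big(\|L_b\varphi\|_Q^2+\|\varphi(T)\|^2\big)$. Thus
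\[
(-L_b\varphi,\varphi(T))\mapsto\ip{u_0}{\varphi(0)}
\]
is a well-defined linear functional of norm at most $e^{T/2}\|u_0\|$ on a subspace of $L^2(Q)\times L^2(\Omega)$. The Riesz theorem, applied in the closure of this subspace, represents it by a pair $(u,w)$ of the same norm. This representation is \eqref{eq:pair}. By Lemma~\ref{lem:weak}(b), $u$ is a weak solution and satisfies \eqref{eq:bound}.

\emph{Uniqueness.} If $z\in H^1_0(\Omega)$, $\Delta z\in L^2(\Omega)$ and $f\in H^3_0(\Omega)^2$, then
\begin{equation}
\label{eq:parts}
-\ip{\Delta z}{f\cdot\nabla z}=\int_\Omega\Big(\nabla z\cdot(Df)\nabla z-\tfrac12|\nabla z|^2\dv f\Big)\,dx.
\end{equation}
For smooth $z$ and $f\in C_c^\infty(\Omega)^2$, this follows by integrating by parts twice. Only $\nabla z$ and $\Delta z$ occur in \eqref{eq:parts}, and their mollifications converge in $L^2(\operatorname{supp}f)$, so $z$ need not be smooth. Both sides are continuous in $f$ for the $W^{1,\infty}$ norm, so by \eqref{eq:embed} the identity extends to $f\in H^3_0(\Omega)^2$.

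Now let $u$ be the difference of two weak solutions, and let $z(t)\in H^1_0(\Omega)$ be the Riesz representative of $u(t)$, that is, $-\Delta z(t)=u(t)$. By \eqref{eq:integral}, $z\in W^{1,1}(0,T;H^1_0(\Omega))$ and $z(0)=0$. For almost every $t$ we have $u(t)\in L^2(\Omega)$, and \eqref{eq:parts} with $f=b(t)$ gives
\[
\frac12\frac{d}{dt}\|\nabla z\|^2=\ip{\partial_tu}{z}=-\ip{\Delta z}{b\cdot\nabla z}\le\|Db(t)\|_{L^\infty}\|\nabla z\|^2.
\]
Since $\|Db(\cdot)\|_{L^\infty}$ is integrable, Gronwall's lemma yields $z=0$, and so $u=0$.
\end{proof}

\subsection{Existence of a Minimizer}

We come to the main step. All convergences assumed in it are weak.

\begin{theorem}[Weak sequential closedness]
\label{thm:closed}
Let $u_0\in L^2(\Omega)$, let $b_n\rightharpoonup b$ in $Y$, and put $u_n=G(u_0,b_n)$. If $u_n\rightharpoonup u$ in $L^2(Q)$ and $u_n(T)\rightharpoonup w$ in $L^2(\Omega)$, then $u=G(u_0,b)$ and $w=S(u_0,b)$.
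\end{theorem}

\begin{proof}
Set
\[
B_n(t)=\int_0^t(b_n-b)\,ds,\qquad \varepsilon_n=\max_{0\le t\le T}\|B_n(t)\|_{H^1}.
\]
For each $t$ we have $B_n(t)\rightharpoonup0$ in $V$, so $\|B_n(t)\|_{H^1}\to0$ by \eqref{eq:embed}. Since $(b_n)$ is bounded in $Y$, we also have $\|B_n(t)-B_n(s)\|_{H^1}\le M|t-s|^{1/2}$ with $M$ independent of $n$. Hence the convergence is uniform in $t$, that is, $\varepsilon_n\to0$.

Fix $\varphi\in\mathcal D$ and put
\[
\varphi_n=\varphi-B_n\cdot\nabla\varphi\in H^1(0,T;H^1_0(\Omega)).
\]
Then $\varphi_n(0)=\varphi(0)$, and $\varphi_n(T)\to\varphi(T)$ in $L^2(\Omega)$. Because $\partial_tB_n=b_n-b$,
\begin{equation}
\label{eq:key}
L_{b_n}\varphi_n=L_b\varphi-B_n\cdot\nabla\partial_t\varphi-b_n\cdot\nabla(B_n\cdot\nabla\varphi).
\end{equation}
With a constant $C$ that depends only on $\varphi$ and $T$, it follows that
\[
\|L_{b_n}\varphi_n-L_b\varphi\|_Q\le C\big(1+\|b_n\|_{L^2(0,T;L^\infty)}\big)\varepsilon_n\to0.
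\]
By \eqref{eq:green},
\[
\ip{u_n(T)}{\varphi_n(T)}-\ip{u_0}{\varphi(0)}=\ip{u_n}{L_{b_n}\varphi_n}_Q.
\]
Each bracket that depends on $n$ pairs a weakly convergent sequence with a strongly convergent one. In the limit we obtain \eqref{eq:pair}. The claim follows from Lemma~\ref{lem:weak}(b) and the uniqueness in Theorem~\ref{thm:state}.
\end{proof}

\begin{theorem}[Existence of a minimizer]
\label{thm:main}
Let $\Omega\subset\R^2$ be bounded and open, let $T,\lambda>0$, and let $u_0,u_T\in L^2(\Omega)$. Then the infimum in \eqref{eq:problem} is attained. In particular, it is attained if $\Omega$ is also convex and $u_0,u_T\in BV(\Omega)$.
\end{theorem}

\begin{proof}
Take a minimizing sequence $(b_n)$ and put $u_n=G(u_0,b_n)$. By $\frac\lambda2\|b_n\|_Y^2\le J(b_n)$ and \eqref{eq:bound}, the triples $(b_n,u_n,u_n(T))$ are bounded in the Hilbert space $Y\times L^2(Q)\times L^2(\Omega)$. A subsequence converges weakly to some $(b,u,w)$, and $w=S(u_0,b)$ by Theorem~\ref{thm:closed}. Norms are weakly lower semicontinuous, so
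\[
J(b)=\frac12\|w-u_T\|^2+\frac\lambda2\|b\|_Y^2\le\lim_{n\to\infty}J(b_n)=\inf_YJ.\qedhere
\]
\end{proof}

\section{Relation to the Method of Characteristics}
\label{sec:flow}

The existence proof is complete and does not depend on this section. Chen and Lorenz also express the state through the flow of $b$ and show that it stays in $BV$ \cite[Theorem~4]{CL}. We recover both facts from uniqueness by a standard argument. This confirms, independently of their results, that $J$ is the same functional if $S$ is defined by the flow.

We use the Cauchy--Lipschitz theorem in the following form; see, e.g., \cite{AC,Younes}. If $b\in L^1(0,T;W^{1,\infty}(\R^2)^2)$, then $\Phi_t(x)=x+\int_0^tb(s,\Phi_s(x))\,ds$ has a unique continuous solution for each $x$. Every $\Phi_t$ is a bijection of $\R^2$, and $\Phi_t$ and $\Phi_t^{-1}$ have Lipschitz constant at most $K=\exp\int_0^T\|Db(s)\|_{L^\infty}\,ds$. This applies to $b\in Y$ extended by zero. The points outside $\Omega$ are then fixed, so $\Phi_t(\Omega)=\Omega$.

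\begin{proposition}
Let $b\in Y$, $u_0\in L^2(\Omega)$ and $u=G(u_0,b)$. Then $u(t)=u_0\circ\Phi_t^{-1}$ for every $t\in[0,T]$. If moreover $u_0\in BV(\Omega)$, then $\|u(t)\|_{BV}\le K\|u_0\|_{BV}$.
\end{proposition}

\begin{proof}
The Lipschitz bound on $\Phi_t^{-1}$ gives $\|\psi\circ\Phi_t\|\le K\|\psi\|$ for $\psi\in L^2(\Omega)$. Hence $\ip{v(t)}{\psi}=\ip{u_0}{\psi\circ\Phi_t}$ defines a bounded curve $v$ in $L^2(\Omega)$. For $\psi\in C_c^\infty(\Omega)$, the chain rule along trajectories and Fubini's theorem give
\[
\ip{v(t)}{\psi}=\ip{u_0}{\psi}+\int_0^t\ip{v(s)}{b(s)\cdot\nabla\psi}\,ds.
\]
So $v$ is weakly continuous, belongs to $L^2(Q)$, and satisfies \eqref{eq:integral} for every $t$. By uniqueness, $v(t)=u(t)$ for every $t$. For the initial value $1$ the solution is the constant $1$, so $\int_\Omega\psi\circ\Phi_t\,dx=\int_\Omega\psi\,dx$. Thus $\Phi_t$ preserves Lebesgue measure, and for general $u_0$ the definition of $v$ reads $u(t)=u_0\circ\Phi_t^{-1}$.

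If $u_0\in BV(\Omega)$, there are $g_k\in C^\infty(\Omega)$ with $g_k\to u_0$ in $L^1(\Omega)$ and $\|\nabla g_k\|_{L^1}\to|Du_0|(\Omega)$ \cite[Theorem~3.9]{AFP}. The locally Lipschitz functions $g_k\circ\Phi_t^{-1}$ converge to $u(t)$ in $L^1(\Omega)$, and their gradients have $L^1$ norm at most $K\|\nabla g_k\|_{L^1}$. Lower semicontinuity of the variation gives $|Du(t)|(\Omega)\le K|Du_0|(\Omega)$. Finally, $\|u(t)\|_{L^1}=\|u_0\|_{L^1}$ and $K\ge1$.
\end{proof}

\section{Conclusion and Outlook}

The existence theorem of Chen and Lorenz follows from two energy estimates and the identity \eqref{eq:key}. Compared with the proof by flows, we do not construct or invert a flow, control its Jacobian, prove its stability, or approximate the images. Compared with the proof by compactness of the states, we need neither an Aubin--Lions lemma nor a commutator lemma. Rellich's theorem is used once, and it is applied to $B_n(t)$, an explicit linear function of $b_n-b$.

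The dimension enters the existence proof for $L^2$ images only through \eqref{eq:embed}. The same proof therefore works on bounded open subsets of $\R^d$, with the squared $L^2(0,T;H^m_0)$ norm as penalty for an integer $m>d/2+1$. It does rely on the fields being Lipschitz in space. It does not cover the $H^1$ penalty used in the computations of \cite{CL} or the $BV$ fields of \cite{JU}, and it would be interesting to have an equally short argument for those cases.

\end{document}
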